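\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\partial\bar\partial}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Rate of Bulk Universality for Ensembles of Random Normal Matrices with Continuous Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random normal matrices whose eigenvalues have density
\[
P_N(z_1,\dots,z_N)=Z_N^{-1}e^{-N\sum_iV(z_i)}\prod_{i<j}|z_i-z_j|^2 ,
\]
where $V$ is continuous and confining. Let $E_N(p)$ be the $L^1$ distance, on a microscopic disc around a bulk point $p$, between the rescaled one-- and two--point functions and their Ginibre counterparts, minimized over the scale. We prove that $\sum_NE_N(p)^2/N$ diverges at almost every bulk point for the singular part of the equilibrium measure, and converges at almost every bulk point for its absolutely continuous part. Radial modifications of $|z|^\alpha$ show that both statements are sharp. One of them has a singular equilibrium measure and is universal at every nonzero bulk point, with an error of exact order $(\log N)^{-1/2}$. Others are universal at no such point, although their gradient has, away from the origin, any prescribed modulus of continuity weaker than Lipschitz.
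\end{abstract}

\section{Introduction and statement of the main results}

Ginibre \cite{G} found that the eigenvalues of a large complex Gaussian matrix fill a disc uniformly, and that their correlations at the scale of the mean spacing are the determinants
\[
\rho_n^G(z_1,\dots,z_n)=\det\left(e^{z_i\bar z_j-|z_i|^2/2-|z_j|^2/2}\right)_{i,j=1}^n .
\]
Normal ensembles replace the Gaussian weight by $e^{-NV}$. Bulk universality is the assertion that the local correlations remain the same.

Chau and Zaboronsky \cite{CZ} verified this for the two--point function of certain radial potentials. Ameur, Hedenmalm and Makarov \cite{AHM} proved it for smooth potentials, at bulk points where the Laplacian is positive. Berman \cite{Ber} needs only $V\in C^{1,1}$, at the price of a null set of points. For $V_\alpha(z)=|z|^\alpha$, Veneziani, Pereira and Marchetti \cite{VPM} obtained the limit with an error $O(N^{-1/2})$. They remark that their results extend to a large class of continuous radial potentials, which they leave unspecified. Their scale is defined by the integral kernel, and not by the Laplacian of $V$, so their statement makes sense even when the limiting distribution of the eigenvalues has no density.

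We determine here how far such an extension can go. Universality itself may survive when the limiting distribution is singular, but the error estimate cannot. In fact, the rate of convergence tells the singular part of that distribution from its absolutely continuous part.

Throughout, $V:\mathbb C\to\mathbb R$ is continuous, not necessarily radial, and
\begin{equation}
\liminf_{|z|\to\infty}V(z)/\log|z|^2>1 . \label{growth}
\end{equation}
The $n$--point function of $P_N$ is $R_n^N=\det(K_N(z_i,z_j))_{i,j=1}^n$, where
\[
K_N(z,w)=e^{-NV(z)/2-NV(w)/2}\sum_{j=0}^{N-1}q_j(z)\overline{q_j(w)}
\]
and the $q_j$ are the orthonormal polynomials for $e^{-NV}d^2z$. We write $dA=d^2z/\pi$, $D(p,r)$ for an open disc, $D_r=D(0,r)$ and $U^\mu(z)=\int\log|z-w|^2d\mu(w)$. The equilibrium measure $\sigma$ is the unique probability measure, with compact support $S$ and finite energy, such that for some constant
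\begin{equation}
\hat V:=U^\sigma+\mathrm{const}\le V\ \text{ on }\mathbb C,\qquad \hat V=V\ \text{ on }S \label{eq}
\end{equation}
(see \cite[Ch.~I]{ST}). By the \textbf{bulk} we mean the interior $\Omega$ of $\{\hat V=V\}$. It contains the interior of $S$.

For a point $p$ and a scale $\delta>0$, let
\begin{align}
\rho_n(z_1,\dots,z_n)&=(\pi\delta^2)^nR_n^N(p+\delta z_1,\dots,p+\delta z_n), \label{rho}\\
E_N^{n,L}(p,\delta)&=\int_{(D_L)^n}|\rho_n-\rho_n^G|\,dA^{\otimes n},\qquad E_N=E_N^{1,1}+E_N^{2,1}. \notag
\end{align}
The scale used in \cite{VPM} is $\delta_N^*=(\pi K_N(p,p))^{-1/2}$. A lower bound for $E_N$ is also a lower bound for the error in the uniform norm.

\begin{theorem}\label{main}
Let $V$ be continuous and satisfy (\ref{growth}), and let $\sigma=\sigma_s+\sigma_{ac}$ be the Lebesgue decomposition of its equilibrium measure.

(i) For $\sigma_s$--almost every $p\in\Omega$, every sequence of scales $\delta_N>0$ satisfies
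\[
\sum_N\frac{E_N(p,\delta_N)^2}{N}=\infty .
\]

(ii) For $\sigma_{ac}$--almost every $p\in\Omega$ and all $n,L\ge1$, we have $E_N^{n,L}(p,\delta_N^*)\to0$ and
\[
\sum_N\frac{E_N^{n,L}(p,\delta_N^*)^2}{N}<\infty .
\]
\end{theorem}

Both parts are already sharp for radial potentials. Fix $\alpha>0$ and $0<s<1$, and let $r_\alpha=(2/\alpha)^{1/\alpha}$. A \textbf{modification} of $V_\alpha$ will be a continuous radial potential which equals $V_\alpha$ outside $D_{r_\alpha}$, is locally $C^{1,s}$ away from the origin, and has $S=\overline{D_{r_\alpha}}$ and $\Omega=D_{r_\alpha}$.

\begin{theorem}\label{ex}
(a) Let $\varepsilon_N>0$ decrease to $0$, with $\inf_N\varepsilon_{N^2}/\varepsilon_N>0$. There is a modification of $V_\alpha$ such that, for all large $N$ and uniformly for $p$ in compact subsets of $\Omega\setminus\{0\}$,
\[
\inf_{\delta>0}E_N(p,\delta)\ge c\,\varepsilon_N,\qquad
\sup_{(D_L)^n}|\rho_n-\rho_n^G|\le C_{n,L}\,\varepsilon_N\quad\text{at }\delta=\delta_N^* .
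\]
Its equilibrium measure is singular if $\sum\varepsilon_N^2/N=\infty$, and absolutely continuous otherwise.

(b) There is a modification with $\liminf_N\inf_\delta E_N(p,\delta)>0$ at every $p\in\Omega\setminus\{0\}$.

(c) Let $\omega$ be a concave modulus of continuity with $\omega(h)/h\to\infty$ as $h\to0$. There is a modification whose gradient has modulus $O(\omega)$ on compact subsets of $\mathbb C\setminus\{0\}$, and for which $E_N(p,\delta_N)\not\to0$ for every $p\in\Omega\setminus\{0\}$ and every sequence $\delta_N$.
\end{theorem}

\begin{remark}
By Theorem \ref{main}(i), an error $O((\log N)^{-\gamma})$ with $\gamma>1/2$ at $\sigma$--almost every bulk point forces $\sigma$ to be absolutely continuous in the bulk. This applies in particular to the error $O(N^{-1/2})$ of \cite{VPM}. Theorem \ref{ex}(a) shows that $\gamma=1/2$ does not suffice. Taking $\varepsilon_N=(\log N)^{-1/2}(\log\log N)^{-1}$ for large $N$, it also shows that the exponent $2$ in Theorem \ref{main}(ii) cannot be lowered. By Theorem \ref{ex}(c), the Lipschitz condition on $\nabla V$ in \cite{Ber} cannot be replaced by any weaker modulus of continuity.
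\end{remark}

The estimates behind these theorems also decide universality at an individual point.

\begin{corollary}\label{crit}
Let $V$ be as in Theorem \ref{main}, $p\in\Omega\cap S$ and $\delta_N>0$. The following are equivalent:

(a) $E_N(p,\delta_N)\to0$;

(b) $E_N^{n,L}(p,\delta_N)\to0$ for all $n$ and $L$;

(c) the measures $B\mapsto N\sigma(p+\delta_NB)$ converge vaguely to $dA$ on $\mathbb C$.
\end{corollary}

\begin{remark}
The closest results known to us concern polynomials orthogonal on the real line for a fixed measure. Breuer \cite{Br} constructed singular measures with sine kernel asymptotics. Eichinger, Luki\'c and Woracek \cite{ELW} characterized such limits by tangent measures, and Corollary \ref{crit} is a planar analogue of their criterion. The principle that absolute continuity is decided by a sum of squares is classical: see Kakutani \cite{K}, Zygmund's theorem on Riesz products \cite[Ch.~V]{Z}, Carleson \cite{C} and, more recently, \cite{ATT}. Our contribution is to show that the error in bulk universality is such a square function.
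\end{remark}

Section \ref{RE} fixes the notation and lists the results that we quote. Section \ref{IK} is the technical part. It bounds the error linearly, from both sides, in terms of the distance from the rescaled potential to the Gaussian one. Theorems \ref{main} and \ref{ex} are proved in Sections \ref{P1} and \ref{P2}. Appendix \ref{TR} treats the Taylor remainder of a logarithmic potential, and Appendix \ref{PC} proves Corollary \ref{crit}.

\section{Ensembles of random normal matrices at a given scale}\label{RE}

The Riesz measure of a subharmonic function $f$ is normalized as $\dd f\,dA$. Thus $U^\mu$ has Riesz measure $\mu$, and $|z|^2$ has Riesz measure $dA$.

\begin{definition}
The rescaled ensemble associated with $V,N,p,\delta$ consists of
\[
\phi(z)=NV(p+\delta z),\qquad\psi(z)=N\hat V(p+\delta z),\qquad\nu(B)=N\sigma(p+\delta B),
\]
and of the reproducing kernel $k$ of the space $\mathcal P$ of polynomials of degree less than $N$, with norm $\|F\|^2=\int|F|^2e^{-\phi}dA$.
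\end{definition}

The function $\psi\le\phi$ is subharmonic with Riesz measure $\nu$, and (\ref{rho}) becomes
\begin{equation}
\rho_n=e^{-\sum_i\phi(z_i)}\det(k(z_i,z_j)),\qquad k(z,z)=\sup_{F\in\mathcal P}\frac{|F(z)|^2}{\|F\|^2}. \label{ext}
\end{equation}
Since $\psi=N\log|z|^2+O(1)$ at infinity, an entire function $F$ satisfies
\begin{equation}
\int_{|z|>T}|F|^2e^{-\psi}dA<\infty\ \text{ for some }T\quad\Longrightarrow\quad F\in\mathcal P. \label{pol}
\end{equation}

We use three known facts. In the first two, $f$ is subharmonic on $\mathbb C$.

\medskip\noindent\textbf{(H)} If the Riesz measure of $f$ is at least $\frac12dA$ near the support of $g\in C_c^\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-f}dA\le2\int|g|^2e^{-f}dA$. This is \cite[Thm.~2.2.1$'$]{H}, applied to $f+t\log(1+|z|^2)$ with $t\downarrow0$.

\medskip\noindent\textbf{(O)} If $f(b)>-\infty$, there is an entire $F$ with $F(b)=1$ and
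\[
\int|F|^2e^{-f}(1+|z-b|^2)^{-3/2}dA\le Ce^{-f(b)},
\]
where $C$ is absolute. This is the Ohsawa--Takegoshi extension theorem in the form of \cite{O}.

\medskip\noindent\textbf{(J)} If $f$ is subharmonic on $D_2$ and $\int_{D_2}|f|dA\le9$, then $\int_{D_1}e^{-cf}dA\le C$, with absolute $c,C>0$. This follows from the Riesz decomposition and Jensen's inequality.

\medskip
We also recall that weak convergence of measures carried by a fixed compact set implies convergence of their potentials in $L^1_{loc}$.

\section{Integral kernel for continuous potentials and various estimates}\label{IK}

The constants in this section do not depend on $V$, $N$, $p$ or $\delta$. We omit these parameters and write $E$ and $E^{n,L}$.

Our lower bound comes from a simple observation: where $k(\cdot,w)$ has no zeros, the logarithm of the truncated two--point function equals $-\phi$ plus a harmonic function. The difficulty is that a zero of $k$ could hide a cluster of $\nu$ of integer mass. We shall show that such a cluster is detected by $\rho_1$.

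\begin{lemma}\label{conc}
There is $c_0>0$ such that, if $\phi=\psi$ on $D(z_0,2r)$ and $\nu(D(z_0,r))\ge2$, then $\int_{D(z_0,2r)}\rho_1dA\ge c_0$.
\end{lemma}

\pf After an affine change of variable, $z_0=0$ and $r=1$. Choose a positive measure $\nu'\le\nu$ of mass $2$ carried by $D_1$. Then $\psi'=\psi-U^{\nu'}$ is subharmonic. Define a weight $W$ as $e^{-\psi'}/81$ on $D_2$ and as $e^{-\phi}$ elsewhere. Since $U^{\nu'}\le\log81$ on $D_2$, we have $W\le e^{-\phi}$. Outside $D_2$,
\[
W\le e^{-\psi}\le e^{-\psi'}(|z|-1)^{-4}.
\]
For $b\in D_2$, (O) and (\ref{pol}) therefore give $F\in\mathcal P$ with $F(b)=1$ and $\int|F|^2W\,dA\le CW(b)$. By (\ref{ext}), the one--point function for the weight $W$ is at least $1/C$ on $D_2$.

For any weight, the integral of the one--point function over $D_2$ equals $N-\mathrm{Tr}\,G_2(G_1+G_2)^{-1}$, where $G_1$ and $G_2$ are the Gram matrices of the monomials over $D_2$ and over its complement. Passing from $W$ to $e^{-\phi}$ increases $G_1$ and leaves $G_2$ unchanged, so it increases this integral. \epf

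\begin{proposition}\label{inv}
There are $e_0,C>0$ with the following property. If $\phi=\psi$ on $D_1$ and $E\le e_0$, then some harmonic function $H$ on $D_{1/2}$ satisfies
\begin{equation}
\int_{D_{1/2}}\left|\phi-|z|^2-H\right|dA\le CE. \label{inv1}
\end{equation}
Consequently, for $f\in C_c^2(D_{1/2})$,
\begin{equation}
\left|\int f\,d\nu-\int f\,dA\right|\le CE\,\|\dd f\|_\infty . \label{flat}
\end{equation}
\end{proposition}

\pf It suffices to show that every sequence of such ensembles with $E\to0$ has a subsequence along which (\ref{inv1}) holds with a fixed constant. We suppress the index and pass to subsequences freely. Put
\[
T(z,w)=\rho_1(z)\rho_1(w)-\rho_2(z,w)=|k(z,w)|^2e^{-\phi(z)-\phi(w)} .
\]
For $E\le1$,
\begin{equation}
\int_{D_1}\int_{D_1}\left|T(z,w)-e^{-|z-w|^2}\right|dA(z)\,dA(w)\le3E. \label{T}
\end{equation}

\noindent$\mathbf{(i)}$ \emph{Compactness.} Fix $r\le1/8$ with $4r^2<c_0/2$. When $E<c_0/2$, Lemma \ref{conc} gives $\nu(D(z_0,r))<2$ for $|z_0|\le3/4$. Hence $\nu'=\nu|_{D_{3/4}}$ has bounded mass. We may assume that it converges weakly to some $\nu_\infty$, and that $U=U^{\nu'}$ converges almost everywhere to $U_\infty=U^{\nu_\infty}$. Note that $U\le C$ on $D_1$.

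The subharmonic function $\psi'=\psi-U$ equals $2\Re h$ on $D_{3/4}$, with $h$ holomorphic. For $F\in\mathcal P$ we have $\int_{D_{3/4}}|Fe^{-h}|^2dA\le C\|F\|^2$. By (\ref{ext}) and the mean value inequality, the kernels
\[
\tilde k(z,w)=k(z,w)e^{-h(z)-\overline{h(w)}}
\]
are locally bounded on $D_{3/4}\times D_{3/4}$. Let $k_\infty$ be a locally uniform limit. By (\ref{T}),
\[
|k_\infty(z,w)|^2=e^{U_\infty(z)+U_\infty(w)-|z-w|^2}\quad\text{almost everywhere.}
\]
Fixing a typical $w$, we find a holomorphic $g\not\equiv0$ on $D_{3/4}$ with $U_\infty=|z|^2+\log|g|^2$. It follows that $|k_\infty(z,w)|=|g(z)g(w)e^{z\bar w}|$.

\medskip\noindent$\mathbf{(ii)}$ \emph{The function $g$ has no zeros.} Suppose that $g(z_0)=0$. Then $\nu_\infty$ has mass at least $1+9/16$, so $\nu'$ eventually has mass at least $3/2$. Thus $U\ge\frac32\log|z|^2-C$ outside $D_1$. By (O) there is an entire $F$ with
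\[
F(z_0)=e^{h(z_0)},\qquad\int|F|^2e^{-\psi'}(1+|z-z_0|^2)^{-3/2}dA\le C.
\]
Then $\int_{|z|>1}|F|^2e^{-\psi}dA\le C$, and $F\in\mathcal P$.

The functions $Fe^{-h}$ are locally bounded on $D_{3/4}$ and equal $1$ at $z_0$. So $|F|^2e^{-\phi}\ge e^{-U}/4$ on a fixed disc around $z_0$. Since $e^{-U_\infty}$ is not integrable there, Fatou's lemma gives $\|F\|\to\infty$. The probability densities $Q=|F|^2e^{-\phi}/\|F\|^2$ thus satisfy $\int_{D_1}Q\,dA\to1$.

On the other hand, $Q\to0$ in measure on $D_1$, because $|F|^2e^{-\psi'}$ is bounded in $L^1(D_1)$ and $e^{-U}$ has a finite limit almost everywhere. Moreover $Q\le\rho_1$ by (\ref{ext}), and $\rho_1\to1$ in $L^1(D_1)$. Hence $\int_{D_1}Q\,dA\to0$, a contradiction.

\medskip\noindent$\mathbf{(iii)}$ \emph{The linear bound.} By $\mathbf{(ii)}$, $\log|\tilde k|$ is eventually uniformly bounded on $D_{1/2}\times D_{1/2}$. Choose $w\in D_{1/2}$ for which the inner integral in (\ref{T}) is at most $12E$, and put
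\[
u(z)=-\log T(z,w)-|z-w|^2,\qquad z\in D_{1/2}.
\]
Then $\phi-|z|^2-u$ is harmonic, and $\int_{D_{1/2}}|e^{-u}-1|dA\le CE$. Also $u(z)=U(z)+U(w)+O(1)\le C$, whence $|u|\le C|e^{-u}-1|$. This proves (\ref{inv1}). Integration by parts gives (\ref{flat}). \epf

\begin{corollary}\label{scale}
Let $p\in\Omega\cap S$. If $N\to\infty$ and $E_N(p,\delta)\le c_0/2$, then $\delta\to0$, uniformly for $p$ in compact subsets of $\Omega\cap S$. If $N,N'\to\infty$ with $N\asymp N'$, and both $E_N(p,\delta)$ and $E_{N'}(p,\delta')$ tend to $0$, then $N\delta^2/(N'\delta'^2)\to1$.
\end{corollary}

\pf Fix a small $r$. For large $N$ we have $N\sigma(D(p,r))\ge2$, uniformly on the compact set. By Lemma \ref{conc}, either $\delta<2r$ or $c_0\le4r^2/\delta^2+c_0/2$. In both cases $\delta\le Cr$.

For the second claim, (\ref{flat}) gives $N\sigma(D(p,t\delta))\to t^2$ for $0<t<1/2$, and likewise for $N',\delta'$. Pass to a subsequence with $N/N'\to\lambda^2$. If $t,t'<1/2$ and $t<\lambda t'$, then eventually $\sigma(D(p,t\delta))<\sigma(D(p,t'\delta'))$, and so $t\delta<t'\delta'$. Hence $\limsup\delta/\delta'\le1/\lambda$. The opposite inequality follows by symmetry. \epf

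We turn to the upper bound.

\begin{lemma}\label{expo}
There are $e_1,C>0$ such that, if $u+|z|^2$ is subharmonic on $D(z_0,2)$ and $\epsilon=\int_{D(z_0,2)}|u|dA\le e_1$, then
\[
u\le1\ \text{ on }D(z_0,1),\qquad\int_{D(z_0,1)}|e^{-u}-1|\,dA\le C\epsilon .
\]
\end{lemma}

\pf We may assume $0<t:=\epsilon^{1/4}\le1/2$. For $b\in D(z_0,1)$, the function $f(\zeta)=t^{-2}u(b+t\zeta)+|\zeta|^2$ satisfies the hypothesis of (J). The mean value inequality gives $u(b)\le9t^2/4\le1$. Summing (J) over $O(t^{-2})$ discs of radius $t$, we get $\int_{D(z_0,1)}e^{-cu/t^2}dA\le C$. If $t^2\le c$, the set $\{u<-1\}$ therefore contributes at most $Ce^{-c/t^2}\le C\epsilon$ to the integral in the statement. Elsewhere $|e^{-u}-1|\le C|u|$. \epf

\begin{proposition}\label{stab}
Given $n,L\ge1$, there are $e_2,C>0$ with the following property. Suppose that $R\ge12(L+1)$ and
\begin{equation}
\phi=\psi=|z|^2+H+u\ \text{ on }D_R,\qquad H\text{ harmonic}, \label{dec}
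\end{equation}
with $\int_{D_R}|u|dA\le e_2$. Let $\eta=e^{-R}+\int_{D_R}|u|e^{-|z|}dA$. Then
\begin{equation}
\left|e^{\sum_iu(z_i)}\rho_n-\rho_n^G\right|\le C\eta\ \text{ on }(D_L)^n,\qquad E^{n,L}\le C\eta . \label{st}
\end{equation}
\end{proposition}

\pf We compare two reproducing formulas, as in \cite{BBS}. Since $\nu$ may be singular, (H) cannot be applied to $\psi$, and we first replace the weight. Write $H=2\Re h$ and define $\tilde k$ as before. By Lemma \ref{expo}, $u\le1$ on $D_{R-1}$, and the integrals of $e^{-u}$ and $|u|^3$ over unit discs centred in $D_{R-2}$ are bounded. The first fact, (\ref{ext}) and the mean value inequality give
\begin{equation}
|\tilde k(z,\zeta)|\le Ce^{|z|^2/2+|\zeta|^2/2},\qquad z,\zeta\in D_{R/2}. \label{kb}
\end{equation}

\noindent$\mathbf{(i)}$ \emph{A strictly subharmonic weight.} Let $0\le\chi\le1$ be smooth, equal to $1$ on $D_{R/2}$ and supported in $D_{3R/4}$, with $|\nabla^i\chi|\le CR^{-i}$ for $i=1,2$. Put
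\[
\kappa=\frac{\int\chi\,d\nu}{\int\chi\,dA}=1+O(e_2R^{-4}),\qquad\psi_*=\psi-U^{\chi\nu}+\kappa U^{\chi dA}.
\]
The Riesz measure of $\psi_*$ is $(1-\chi)\nu+\kappa\chi\,dA$, and $\kappa\ge1/2$ if $e_2$ is small. We claim that
\begin{equation}
\psi-\psi_*=\chi u+O(1)\quad\text{almost everywhere in }\mathbb C. \label{star}
\end{equation}
As $\chi\nu-\kappa\chi\,dA$ has total mass zero, its potential can be computed with the kernel $\ell_z(\zeta)=2\log\big(|z-\zeta|/(R+|z|)\big)$. This satisfies $|\ell_z(\zeta)|\le4R/|z-\zeta|$ for $\zeta\in D_R$. Using $\nu=(1+\dd u)dA$ and integrating by parts,
\[
(\psi-\psi_*-\chi u)(z)=\int u\left(\ell_z\,\dd\chi+2\Re(\partial\ell_z\,\bar\partial\chi)\right)dA+(1-\kappa)\int\chi\ell_z\,dA .
\]
The first integral is at most $C\int_{D_{3R/4}}|u(\zeta)||z-\zeta|^{-1}dA$ in modulus. It is bounded, by the $L^3$ bound near $z$ and the $L^1$ bound elsewhere. The second term is $O(R^{-2})$. This proves (\ref{star}).

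\medskip\noindent$\mathbf{(ii)}$ \emph{Polynomial approximation.} Let $0\le\theta\le1$ be smooth, equal to $1$ on $D_{R/3}$ and supported in $D_{R/2}$, with bounded gradient. For $w\in D_L$ put $f(\zeta)=\theta(\zeta)e^{h(\zeta)+\zeta\bar w}$. The supremum and the integral of $|\bar\partial f|^2e^{-H-|\zeta|^2}$ are both $O(e^{-3R})$. By (H) and (\ref{star}), there is $v$ with
\[
\bar\partial v=\bar\partial f,\qquad\int|v|^2e^{-\psi_*}dA\le Ce^{-3R},
\]
and $f-v\in\mathcal P$ by (\ref{pol}).

For a smooth function $g$, the Cauchy--Pompeiu formula applied to $g(\zeta)e^{-\zeta\bar b}$ gives
\[
|g(b)|^2e^{-|b|^2}\le C\int_{D(b,1)}|g|^2e^{-|\zeta|^2}dA+C\sup_{D(b,1)}|\bar\partial g|^2e^{-|\zeta|^2}.
\]
Take $g=ve^{-h}$, and note that $\psi_*\le|\zeta|^2+H+C$ on $D_{R-1}$. We obtain $|v|^2e^{-H-|\zeta|^2}\le Ce^{-3R}$ on $D_{3R/4}$. The integral of $e^{-u}$ over this disc is $O(R^2)$, and outside it $e^{-\phi}\le Ce^{-\psi_*}$. Therefore $\|v\|\le Ce^{-R}$, and $|ve^{-h}|\le Ce^{-R}$ on $D_L$.

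\medskip\noindent$\mathbf{(iii)}$ \emph{Comparison.} Let $z,w\in D_L$ and $J(\zeta)=\theta(\zeta)\tilde k(z,\zeta)e^{\zeta\bar w-|\zeta|^2}$. By (\ref{kb}), $|J(\zeta)|\le Ce^{-|\zeta-w|^2/2}$. The reproducing formula for $f-v$ at $z$ reads
\[
e^{z\bar w}=\int Je^{-u}dA+O(e^{-R}).
\]
On $D(w,R/4)$, $J$ is $e^{-|\zeta-w|^2}$ times an antiholomorphic function whose value at $w$ is $\tilde k(z,w)$. The mean value property gives
\[
\tilde k(z,w)=\int J\,dA+O(e^{-R}).
\]
Subtract, and apply Lemma \ref{expo} to a covering of $D_{R/2}$ by unit discs with bounded overlap. The result is $|\tilde k(z,w)-e^{z\bar w}|\le C\eta$. The first bound in (\ref{st}) now follows from (\ref{ext}). The second follows from the first and Lemma \ref{expo}. \epf

\begin{corollary}\label{up}
Given $n,L\ge1$, let $a>0$ be small enough. Suppose that (\ref{dec}) holds with $R=a^{-1/10}$, that $|u(0)|\le a$, and that $\int_{D_T}|u|dA\le aT^5$ for $1\le T\le R$. Then $E_N^{n,L}(p,\delta_N^*)\le Ca$. If moreover $|u|\le a(1+|z|^3)$, then $\sup_{(D_L)^n}|\rho_n-\rho_n^G|\le Ca$ at the scale $\delta_N^*$.
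\end{corollary}

\pf Proposition \ref{stab} applies with $2L$ in place of $L$, and $\eta\le Ca$. This gives both bounds on $(D_{2L})^n$ at the scale $\delta$. It also gives $(\delta/\delta_N^*)^2=\rho_1(0)=1+O(a)$. Since $\rho_n^G$ is smooth, the change of scale adds $O(a)$ to the error. \epf

\section{Proof of Theorem \ref{main}}\label{P1}

Part $\mathbf I$ combines Proposition \ref{inv} with a likelihood ratio martingale, in the spirit of \cite{K}. Part $\mathbf{II}$ combines Corollary \ref{up} with Appendix \ref{TR}.

\medskip\noindent\textbf{I. The singular part.} Densities are taken with respect to $dA$. Let $X,\xi_0,\xi_1,\dots$ be independent, where $X$ has law $\sigma$ and the $\xi_i$ have a common smooth density $\gamma$ supported in $D_1$. The density $\varphi$ of $\sum_{i\ge0}2^{-i}\xi_i$ is smooth and supported in $D_2$. The variable $Y_j=X+\sum_{i\ge j}2^{-i}\xi_i$ has the bounded density
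\[
f_j(x)=4^j\int\varphi(2^j(x-y))\,d\sigma(y).
\]
Put $\gamma_j=4^j\gamma(2^j\cdot)$. Given $Y_0,\dots,Y_j$, the density of $Y_{j+1}$ at $y$ is $\gamma_j(Y_j-y)f_{j+1}(y)/f_j(Y_j)$. Hence
\[
\mathbb E\left(f_{j+1}(Y_{j+1})\mid Y_0,\dots,Y_j\right)=f_j(Y_j)\left(1+Q_j(Y_j)\right),
\]
where
\[
Q_j(x)=\int\gamma_j(x-y)\left(\frac{f_{j+1}(y)}{f_j(x)}-1\right)^2dA(y).
\]
So $f_j(Y_j)\prod_{i<j}(1+Q_i(Y_i))^{-1}$ is a positive martingale, and it is almost surely bounded. By Fubini's theorem, for $\sigma$--almost every $p$ there are points $y_j$ with
\begin{equation}
|y_j-p|\le2\cdot2^{-j},\qquad0<f_j(y_j)\le C_p\prod_{i<j}\left(1+Q_i(y_i)\right). \label{mart}
\end{equation}

Fix such a point $p\in\Omega\cap S$, and suppose that $\sum E_N(p,\delta_N)^2/N<\infty$ for some scales $\delta_N$. We shall prove that $\sigma(D(p,2^{-j}))=O(4^{-j})$. This implies (i), since $\sigma(D(p,r))/r^2\to\infty$ at $\sigma_s$--almost every point.

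Let $N_l$ minimize $E_N(p,\delta_N)$ over $2^l\le N<2^{l+1}$. Call the minimum $\eta_l$, and put $d_l=\delta_{N_l}$. Then $\sum\eta_l^2<\infty$. By Corollary \ref{scale}, $d_l\to0$ and $d_{l+1}\ge d_l/3$ for large $l$. For large $j$, let $l=l(j)$ be the last index with $d_l\ge16\cdot2^{-j}$. Then $d_l<48\cdot2^{-j}$, so each $l$ occurs for at most two values of $j$.

Let $|x-p|\le3\cdot2^{-j}$ and $i\in\{j,j+1\}$. The function $z\mapsto\varphi(2^i(x-p-d_lz))$ is supported in $D_{1/2}$ and has uniformly bounded second derivatives. Thus (\ref{flat}) yields
\begin{equation}
f_i(x)=\frac{1+O(\eta_l)}{N_ld_l^2}. \label{fi}
\end{equation}
It follows that $Q_j(y_j)=O(\eta_{l(j)}^2)$, which is summable. By (\ref{mart}), $f_j(y_j)$ is bounded. Using (\ref{fi}) again,
\[
\sigma(D(p,2^{-j}))\le\int_{D(p,3\cdot2^{-j})}f_j\,dA\le C4^{-j}f_j(y_j)=O(4^{-j}).
\]

\medskip\noindent\textbf{II. The absolutely continuous part.} At $\sigma_{ac}$--almost every $p\in\Omega$, the ratio $\sigma(D(p,r))/r^2$ has a limit $c_\infty\in(0,\infty)$, and the conclusion of Lemma \ref{sq} holds. Fix such a point, on which the constants may now depend. For $j\ge j_0$ there are real polynomials $P_j$ of degree at most two in $\Re z,\Im z$, and square summable numbers $b_j\ge2^{-j}$, with
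\[
\int_{D(p,2^{-j})}|V-P_j|\,dA\le16^{-j}b_j .
\]
Testing $\dd(V-P_j)$ against a radial bump function shows that $c_j:=\dd P_j\to c_\infty$. All norms on quadratic polynomials are equivalent. Hence $P_j(p)\to V(p)$ and
\[
|P_j(z)-P_{j+1}(z)|\le C(b_j+b_{j+1})\left(4^{-j}+|z-p|^2\right),\qquad z\in\mathbb C.
\]
The numbers $A_j=\sum_{i\ge j_0}2^{-|i-j|}b_i$ are square summable, and $A_j\ge2^{-j}$. Telescoping towards smaller and towards larger scales gives, for $0\le m\le j-j_0$,
\[
|V(p)-P_j(p)|\le C4^{-j}A_j,\qquad\int_{D(p,2^{m-j})}|V-P_j|\,dA\le C\,32^m16^{-j}A_j .
\]

For $4^j\le N<4^{j+1}$, take $\delta=(Nc_j)^{-1/2}\asymp2^{-j}$ and $u(z)=N(V-P_j)(p+\delta z)$. Then (\ref{dec}) holds on a disc of radius $c2^j$. Moreover $|u(0)|\le CA_j$, and $\int_{D_T}|u|dA\le CA_jT^5$ for $1\le T\le c2^j$. Since $A_j^{-1/10}\le2^{j/10}$, Corollary \ref{up} applies for large $j$ and gives $E_N^{n,L}(p,\delta_N^*)\le CA_j$. The sum of $1/N$ over each block is bounded, and (ii) follows. \epf

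\section{Proof of Theorem \ref{ex}}\label{P2}

\noindent\textbf{I. The potentials.} For an integer $\Lambda\ge4$ and numbers $0\le a_i\le1/2$, let
\[
\Pi_j(x)=\prod_{i=1}^j\left(1+a_i\cos2\pi\Lambda^ix\right).
\]
The Riesz product $m$ is the weak limit of $\Pi_j\,dx$. We have $m=\Pi_jm_j$, where $m_j$ is the product of the remaining factors. The measure $m_j$ has period $\Lambda^{-j-1}$ and mean one. Hence $m$ has full support, and every interval $I$ with $|I|\ge\Lambda^{-j-1}$ satisfies
\begin{equation}
m(I)\le2\,(3/2)^{n(j)}|I|,\qquad n(j)=\#\{i\le j:a_i\ne0\}. \label{mod}
\end{equation}
We take $\Lambda$ so large that $\Lambda^{1-s}\ge3/2$. Then $M(x)=m([0,x])$ is H\"older continuous of order $s$, and $M(1)=1$.

Use the coordinates $x=\frac\alpha2|z|^\alpha$ and $\vartheta=\arg z$, in which $D_{r_\alpha}=\{x<1\}$. Let $\sigma=m(dx)\,d\vartheta/2\pi$ on this disc. Define a continuous radial potential by $V=V_\alpha$ for $x\ge1$ and
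\begin{equation}
r\,\partial_rV=2M(x),\quad\text{that is,}\quad\frac{dV}{dx}=\frac{2M(x)}{\alpha x},\qquad0<x\le1 . \label{V}
\end{equation}
Since $r\,\partial_rU^\sigma=2\sigma(D_r)$, the function $V-U^\sigma$ is constant on the disc and strictly increasing in $r$ outside it. By (\ref{eq}), $\sigma$ is the equilibrium measure, and $V$ is a modification of $V_\alpha$.

\begin{lemma}\label{riesz}
Let $B_j=\sum_{i\ge1,\,i\ne j}(2/\Lambda)^{|i-j|}a_i$. For $x_0,x\in[0,1]$ put $\Pi=\Pi_{j-1}(x_0)$ and $y=\Lambda^j(x-x_0)$. If $B_j|y|\le1$, then
\[
\left|M(x)-M(x_0)-\Pi\int_{x_0}^x(1+a_j\cos2\pi\Lambda^jt)\,dt\right|\le C\,\Pi\Lambda^{-j}B_j(1+y^2),
\]
with an absolute constant $C$.
\end{lemma}

\pf We have $|(\log\Pi_{j-1})'|\le4\pi\sum_{i<j}a_i\Lambda^i\le4\pi\Lambda^jB_j$. Between $x_0$ and $x$, therefore,
\[
\Pi_{j-1}=\Pi\left(1+O(B_j|y|)\right),\qquad\Pi_j\le C\Pi,\qquad|\Pi_j'|\le C\Pi\Lambda^j .
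\]
Group the Fourier series of $m_j$ according to the last factor $l>j$ that contributes a cosine. The frequencies in group $l$ have modulus at least $\frac23\Lambda^l$, and the moduli of its coefficients add up to at most $a_l(3/2)^{l-j}$. So $w(t)=m_j([0,t])-t$ satisfies $|w|\le C\Lambda^{-j}B_j$. It remains to insert these bounds in
\[
M(x)-M(x_0)=\int_{x_0}^x\Pi_j\,dt+\big[\Pi_jw\big]_{x_0}^x-\int_{x_0}^x\Pi_j'w\,dt .
\]
\epf

\noindent\textbf{II. The lower bounds.} Let $p$, with coordinates $(x_0,\vartheta_0)$, lie in a fixed compact subset of $\Omega\setminus\{0\}$. Choose real $g_0,g_1\in C_c^\infty(0,1)$ with
\[
g_0\ge0,\qquad\int g_0=2\pi,\qquad\int g_1=0,\qquad\int g_1(t)\cos2\pi t\,dt=1 .
\]
For $i=0,1$ put $F_i=g_i(\Lambda^jx-\lfloor\Lambda^jx_0\rfloor)\,g_0(\Lambda^j(\vartheta-\vartheta_0))$. If $j$ is large and $B_j\le1$, Lemma \ref{riesz} and an integration by parts give
\begin{equation}
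\int F_i\,d\sigma=\Pi\Lambda^{-2j}\left[\int g_i(t)(1+a_j\cos2\pi t)\,dt+O(B_j)\right]. \label{F}
\end{equation}
The implied constant depends only on $g_i$. So there is an absolute $\tau\in(0,1]$ such that, whenever
\begin{equation}
B_j\le\tau a_j, \label{iso}
\end{equation}
the bracket lies in $[1,10]$ for $i=0$ and is at least $a_j/2$ for $i=1$.

From now on, constants may depend on $V$ and on the compact set. The measure $dA$ has a smooth positive density in $(x,\vartheta)$. Thus $\int F_0\,dA\asymp\Lambda^{-2j}$ and $\int F_1\,dA=O(\Lambda^{-3j})$. Both functions are supported in $D(p,C_1\Lambda^{-j}/2)$, for a suitable $C_1$.

Suppose that $N$ is large and that $E=E_N(p,\delta)$ is below a small constant. By Corollary \ref{scale}, $\delta$ is small. Let $j=j(\delta)$ be the least integer with $C_1\Lambda^{-j}\le\delta$, and assume (\ref{iso}). By (\ref{flat}),
\[
N\int F_i\,d\sigma=\delta^{-2}\int F_i\,dA+O(E).
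\]
For $i=0$ this and (\ref{F}) give $N\Pi\Lambda^{-2j}\asymp1$. Using $2^{-j}\le\Pi\le2^j$, and then the case $i=1$, we conclude that
\begin{equation}
j\asymp\log N,\qquad a_j\le C\left(E+\Lambda^{-j}\right). \label{low}
\end{equation}

For (a), take $a_j=\min(\varepsilon_{2^j},1/2)$. With $c_1=\inf\varepsilon_{N^2}/\varepsilon_N$, we have $a_j\ge a_{j+1}\ge a_{2j}\ge c_1a_j$. If $\Lambda$ is large in terms of $c_1$, then (\ref{iso}) holds for all $j$, and $\Lambda^{-j}=o(a_j)$. Moreover $a_j\asymp\varepsilon_N$ whenever $j\asymp\log N$. So (\ref{low}) gives $E\ge c\,\varepsilon_N$. This bound is trivial when $E$ is not small. The same argument with $a_j\equiv1/2$ proves (b).

For (c), take $a_j=1/2$ on an infinite set of indices and $a_j=0$ elsewhere. Make this set so sparse that
\[
(3/2)^{n(j)}\le C\inf_{0<h\le\Lambda^{-j}}\omega(h)/h .
\]
By (\ref{mod}) and (\ref{V}), $\nabla V$ has the required modulus. If $\Lambda$ exceeds an absolute constant, (\ref{iso}) holds whenever $a_j=1/2$. Suppose that $E_N(p,\delta_N)\to0$. By Corollary \ref{scale}, $\delta_N\to0$ and $\delta_{N+1}/\delta_N\to1$, so $j(\delta_N)$ takes every large value. The values with $a_j=1/2$ contradict (\ref{low}).

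\medskip\noindent\textbf{III. The upper bound in (a).} Let $j$ be the least integer with $N\Pi_{j-1}(x_0)\Lambda^{-2j}\le1$. For large $N$ we have $N\Pi\Lambda^{-2j}\asymp1$ and $j\asymp\log N$. By Lemma \ref{riesz} and (\ref{iso}),
\[
M(x)=M(x_0)+\Pi(x-x_0)+O\left(\Pi\Lambda^{-j}a_j(1+y^2)\right),\qquad|y|\le1/a_j .
\]
This range shrinks to $x_0$, since $\Lambda^{-j}=o(a_j)$. Integrate (\ref{V}) from $x_0$. The affine part of $M$ contributes $\Pi|z|^\alpha$ plus an affine function of $\log|z|$. Up to a harmonic polynomial, $|z|^\alpha=b|z-p|^2+O(|z-p|^3)$, where $b=\alpha^2|p|^{\alpha-2}/4$. Hence, up to a harmonic function,
\[
V(z)=\Pi b|z-p|^2+O\left(\Pi\Lambda^{-2j}a_j\left(1+\Lambda^{3j}|z-p|^3\right)\right),\qquad|z-p|\le c\Lambda^{-j}/a_j .
\]
At the scale $\delta=(N\Pi b)^{-1/2}\asymp\Lambda^{-j}$, this is (\ref{dec}) with $|u|\le Ca_j(1+|z|^3)$ on a disc of radius $c/a_j$. Corollary \ref{up} gives the upper bound, because $a_j\asymp\varepsilon_N$.

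Finally, $\sigma$ is carried by $\Omega\setminus\{0\}$, where we have shown that $E_N(p,\delta_N^*)\asymp\varepsilon_N$. The last assertion of (a) thus follows from Theorem \ref{main}. It agrees with Zygmund's criterion $\sum a_j^2=\infty$ for the singularity of $m$. \epf

\appendix

\section{Taylor remainder of a logarithmic potential}\label{TR}

For $f\in L^1_{loc}$, let
\[
\beta_f(p,r)=\inf_P\ r^{-4}\int_{D(p,r)}|f-P|\,dA ,
\]
where $P$ runs over the polynomials of degree at most two in $\Re z,\Im z$. This is a continuous seminorm in $f$. The next lemma is a variant of results of Stein and Zygmund \cite{SZ} and of Dorronsoro \cite{D}. We include the standard argument.

\begin{lemma}\label{sq}
If $\sigma$ is a compactly supported probability measure and $f=U^\sigma$, then $\sum_{j\ge0}\beta_f(p,2^{-j})^2<\infty$ for Lebesgue almost every $p$.
\end{lemma}

\pf The Calder\'on--Zygmund decomposition at height $\lambda$ gives $\sigma=g\,dA+\sum_Q\mu_Q$. Here $g$ is bounded and compactly supported. The $Q$ are disjoint squares with centres $z_Q$ and sides $\ell_Q$, and $\sum\ell_Q^2\le C/\lambda$. Each $\mu_Q$ is a signed measure on $Q$, of total mass zero and total variation at most $C\lambda\ell_Q^2$.

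Given $r$, write $U^{g\,dA}=f_1+f_2$, where $\hat f_2(\xi)=-4|\xi|^{-2}\hat g(\xi)\mathbf 1_{r|\xi|>1}$. The Fourier transforms of the second derivatives of $f_1$ are bounded by $C|\hat g|\mathbf 1_{r|\xi|\le1}$. Use the Poincar\'e inequality for $f_1$, and $P=0$ for $f_2$. By Plancherel's theorem,
\begin{align*}
\int\beta_{f_1+f_2}(p,r)^2\,d^2p&\le Cr^2\|\nabla^3f_1\|_2^2+Cr^{-4}\|f_2\|_2^2\\
&\le C\int|\hat g|^2\min\left((r|\xi|)^2,(r|\xi|)^{-4}\right)d^2\xi .
\end{align*}
The sum over dyadic $r$ is at most $C\|g\|_2^2$.

Now let $f_Q=U^{\mu_Q}$ and $d=|p-z_Q|\ge2\ell_Q$. If $r\ge d/4$, take $P=0$ and use
\[
\int_{D(p,r)}\big|\log|z-w|-\log|z-z_Q|\big|\,dA(z)\le Cr|w-z_Q| .
\]
This gives $\beta_{f_Q}(p,r)\le C\lambda\ell_Q^3r^{-3}$. If $r<d/4$, then $|\nabla^3f_Q|\le C\lambda\ell_Q^3d^{-4}$ on $D(p,r)$, and Taylor's formula gives $\beta_{f_Q}(p,r)\le C\lambda\ell_Q^3rd^{-4}$. Outside $\bigcup_QD(z_Q,2\ell_Q)$ we therefore have
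\[
\sum_j\sum_Q\beta_{f_Q}(p,2^{-j})\le C\lambda\sum_Q\frac{\ell_Q^3}{|p-z_Q|^3}.
\]
The integral of the right side over that region is at most $C\lambda\sum\ell_Q^2<\infty$. So the lemma holds outside a set of area $O(1/\lambda)$, and we let $\lambda\to\infty$. \epf

\section{Proof of Corollary \ref{crit}}\label{PC}

Write $\nu_N(B)=N\sigma(p+\delta_NB)$. Clearly (b) implies (a).

Assume (a). By Corollary \ref{scale} and (\ref{flat}), $\nu_N\to dA$ vaguely on $D_{1/2}$. Fix $T>1$ and let $N'=\lfloor N/T^2\rfloor$. Corollary \ref{scale} gives $\delta_{N'}/\delta_N\to T$. Since
\[
\nu_N(B)=\frac N{N'}\,\nu_{N'}\left(\frac{\delta_N}{\delta_{N'}}B\right),
\]
the convergence extends to $D_{T/2}$. This proves (c).

Assume (c). Then $\delta_N\to0$, because $p\in S$. Fix a large $R$, and a continuous $\chi\ge0$ with compact support that equals $1$ on $D_R$. For large $N$, (\ref{dec}) holds with $u=U^{\chi\nu_N}-U^{\chi dA}$, and $u\to0$ in $L^1(D_R)$. Proposition \ref{stab} gives $\limsup_NE_N^{n,L}(p,\delta_N)\le Ce^{-R}$. Letting $R\to\infty$ proves (b). \epf

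\end{document}
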